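# BILINEAR DIFFERENTIAL INCLUSIONS WHOSE VALUE FUNCTIONS HAVE MAXIMAL SUBDIFFERENTIAL, AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the multipliers of a free endpoint control problem can fail to determine its value function, even for bilinear dynamics and a piecewise affine cost. For each $m$ we construct one bilinear differential inclusion with an additive $L^1$ perturbation $\beta$ in $m$ of its coordinates. On any ball centred at the origin, every function of $\int_0^1\beta$ of Lipschitz rank one (for the $\ell^1$ norm) is a uniform limit of value functions of this inclusion whose G-subdifferential and Hamiltonian multiplier estimate equal the cube $[-1,1]^m$ at every point. For another bilinear inclusion, with $m=3$ and a convex quadratic cost, the critical values of the value function fill an interval. As an application we obtain an exactly penalized bilevel dynamic problem whose normal necessary conditions hold for every leader's control in a ball, although the leader's objective has no local minimizer there.

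**Key words:** sensitivity analysis, value function, maximal subdifferential, semialgebraic data, Sard's theorem, bilevel dynamic problems.

**AMS(MOS) subject classification:** 49K40, 49J52, 93B03, 91A65.

**Abbreviated Title:** Value functions with maximal subdifferential

## 1 Introduction

The multipliers of an optimal control problem are commonly read as derivatives of its value. Clarke [8], Loewen [15] and Ye and Zhu [23] justified this for perturbed dynamics by showing that the subdifferential of the value function is generated by multipliers. Such an estimate is useful to the extent that the subdifferential describes the function. It need not do so, since a generic Lipschitz function has the largest possible Clarke subdifferential at every point [5].

In finite dimensional optimization the standard remedy is to assume semialgebraic data. A locally Lipschitz value function is then smooth on a dense open set and has finitely many critical values [1]. Bolte, Pauwels and Traoré [3] recently proved, for definable problems under a qualification condition, that the multiplier formula is a conservative field [2] for the value function. In particular it gives the gradient almost everywhere. For differential equations without control, conservativity passes from the vector field to the flow [17]. In optimal control, Łojasiewicz and Sussmann [16] showed that optimal cost functions need not be subanalytic. To our knowledge it has not been decided whether the weaker properties on which the use of multipliers rests survive for semialgebraic problems with a Lipschitz value function.

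The purpose of this paper is to show that they do not. They fail for bilinear dynamics, a free endpoint and a cost which is the maximum of two affine functions: the subdifferential is maximal at every perturbation in a ball. With a smooth polynomial cost, Sard's theorem still fails for the value function.

Self-similar value functions are familiar in discrete time with finitely many actions. Salem's singular function [20], which we use, occurs in the gambling problem of Dubins and Savage [9]. The difficulty here is that a trajectory of a convex inclusion can move continuously from one discrete choice to another, and that with a free endpoint this can be prevented only by a finite penalty. A polynomial penalty is quadratic in the violation, so every output must be insensitive to violations at first order. This principle goes back to Kupka's counterexample to Sard's theorem [12]. It was developed by Lerario, Rizzi and Tiberio [13], who have also constructed a sub-Riemannian endpoint map with no regular values [14]. To prescribe a value function we need more than a large set of critical points, namely an estimate valid along *all* trajectories. We obtain it by making the adjoint variable part of the state and applying adjoint error correction, a device from numerical analysis [19].

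The main results are stated in §2 and applied to bilevel problems in §3. The estimates behind the construction occupy §4, and the theorems are proved in §5. The Appendix shows that the example with two affine pieces is extremal.

## 2 Statement of the problem and the main results

We call a multifunction $F$ *bilinear* if

$$F(x)=\Big\{\varphi_0(x)+\sum_{i=1}^k u_i\varphi_i(x):\ |u_i|\le 1\Big\}$$

with affine maps $\varphi_i:R^n\to R^n$. Given such an $F$, an $n\times m$ matrix $E$ and a locally Lipschitz function $g$, consider

$$\begin{array}{lll} P(\beta) & \text{minimize} & g(x(1)) \\ & \text{subject to} & \dot x(s)\in F(x(s))+E\beta(s)\quad\text{a.e. in }[0,1],\\ & & x(0)=0,\end{array}$$

where $\beta\in L^1=L^1([0,1],R^m)$ and $R^m$ carries the $\ell^1$ norm $|\cdot|_1$. Let $V(\beta)$ be the value and $\Sigma_\beta$ the solution set. We write $\partial$ for Clarke's subdifferential [7] and $\partial_G$ for Ioffe's [11]. Vectors of $R^m$ are identified with constant functions.

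Put $H(x,p,\beta)=\max\{\langle p,v\rangle:v\in F(x)\}+\langle p,E\beta\rangle$. A *Hamiltonian multiplier* of $x\in\Sigma_\beta$ is an arc $p$ such that

$$(-\dot p,\dot x)\in\partial_{x,p}H(x,p,\beta)\ \text{ a.e.},\qquad -p(1)\in\partial g(x(1)).$$

Let $M(\beta)$ be the set of functions $-E^Tp(\cdot)$, where $p$ is a multiplier of some $x\in\Sigma_\beta$.

In all our examples $x=(y,b)$, with $\dot b=\beta$ and $y$ governed by a bilinear inclusion involving neither $b$ nor $\beta$. Since $y$ stays in a fixed ball, we may cut off the $\varphi_i$ smoothly outside a larger ball without changing trajectories or multipliers. For Lipschitz $g$ the hypotheses (H1)-(H5) of [23] then hold, and [23, Theorem 2.2] states that

$$\partial_GV(\beta)\subset M(\beta).\tag{1}$$

Our main result says that this estimate can be exact and still contain no information beyond the Lipschitz rank.

**Theorem 2.1** *For each $m\ge1$ there are a bilinear multifunction $F$ and a matrix $E$ with the following property. Let $R,\varepsilon>0$, and let $v_0$ be Lipschitz of rank one on $(-R,R)^m$ for $|\cdot|_1$. Then there is a continuous piecewise affine cost $g$ such that, whenever $\|\beta\|_{L^1}<R$,*

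(i) $\ \big|V(\beta)-v_0\big(\int_0^1\beta\,ds\big)\big|\le\varepsilon$;

(ii) $\ \partial_GV(\beta)=\partial V(\beta)=M(\beta)=[-1,1]^m$.

*If $m=1$, property* (ii) *alone can be obtained with $g$ the maximum of two affine functions.*

**Remark 2.1.** Every perturbation in the ball is a critical point of $V$, and $V$ is strictly differentiable at none of them. The restriction of $V$ to constant perturbations has no conservative field, since otherwise its Clarke subdifferential would be a singleton almost everywhere [2]. Value functions close to any two given functions $v_0$ have the same sets $M(\beta)$ throughout the ball.

A nonsmooth cost is necessary in Theorem 2.1 (see Proposition 2.1 below). A smooth cost does not restore Sard's theorem, however.

**Theorem 2.2** *For $m=3$ there are a bilinear multifunction $F$, a matrix $E$, a convex quadratic polynomial $g$ and a compact set $K$ of constant perturbations such that $V$ is Fréchet differentiable on $L^1$ at every point of $K$, with derivative zero, and $V(K)=[0,1]$.*

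Three parameters are needed. For a $C^2$ cost, $V$ is locally semiconcave, and a semiconcave function of two variables has a null set of critical values [18].

Both theorems come from an exact penalization of self-affine sets. For $\rho=(\rho_0,\rho_1)\in(0,1)^2$ and a sequence $\sigma=(\sigma_k)_{k\ge0}$ of zeros and ones, put

$$\Gamma_\rho(\sigma)=(1-\rho_1)\sum_{k\ge0}\sigma_k\,\rho_{\sigma_0}\cdots\rho_{\sigma_{k-1}}.$$

This is the coding map of the two contractions $z\mapsto\rho_0z$ and $z\mapsto\rho_1z+1-\rho_1$.

**Theorem 2.3** *Let $\rho^1,\dots,\rho^l\in(0,1)^2$. There are a bilinear inclusion $\dot y\in F(y)$, $y(0)=0$, and linear forms $Z_1,\dots,Z_l,P$ of the terminal state $y(1)$ such that*

(a) *for every trajectory there is a sequence $\sigma$ with $|Z_j-\Gamma_{\rho^j}(\sigma)|\le P$ for all $j$;*

(b) *for every sequence $\sigma$ there is a trajectory with $P=0$ and $Z_j=\Gamma_{\rho^j}(\sigma)$ for all $j$.*

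For a fixed control $u$, the terminal state of $P(\beta)$ is an affine function of $\beta$. Denote its linear part by $T_u$.

**Proposition 2.1** *Let $F$ be bilinear, $E$ arbitrary and $g$ locally Lipschitz. For all $\beta$ in a residual subset of $L^1$, and every optimal control $u$ with trajectory $x$,*

$$\partial V(\beta)\subset T_u^*\,\partial g(x(1)).$$

**Remark 2.2.** Thus $\partial V$ is generically a point if $g$ is $C^1$, and at most a segment if $g$ is the maximum of two affine functions. Moreover $V$ is convex if $g$ is convex and $\varphi_1,\dots,\varphi_k$ are constant. So the last assertion of Theorem 2.1 reaches the worst generic behaviour allowed by its cost, and neither the kink in $g$ nor the bilinear terms can be removed.

**Remark 2.3.** The state dimension in our examples is large, and $V$ depends on $\beta$ only through its integral. We do not claim stability under changes of $F$. We do not know whether generic strict differentiability is restored when every coordinate is perturbed, that is, when $E$ is the identity.

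## 3 Application to bilevel dynamic problems

Take $P(\beta)$ as the lower level of the problem

$$(BL)\qquad\text{minimize } f(x(1))\quad\text{subject to } \beta\in L^1,\ x\in\Sigma_\beta,$$

and let $\Phi(\beta)=\min\{f(x(1)):x\in\Sigma_\beta\}$ be the leader's objective. The necessary conditions of [23, Theorem 3.1] ask for $\lambda\in[0,1]$, an arc $p$ and $r\in L^\infty$ with

$$\begin{aligned}&(-\dot p,\dot x,-r)\in\partial H(x,p,\beta)\ \text{ a.e.},\\ &-p(1)\in\lambda\partial f(x(1))+(1-\lambda)\partial g(x(1)),\qquad r\in(1-\lambda)\partial V(\beta).\end{aligned}\tag{2}$$

Two difficulties with such conditions are well known: $\lambda$ may vanish, and $\partial V$ may be large. The first is usually removed by assuming that the constraint $g(x(1))=V(\beta)$ can be penalized exactly, which is the partial calmness of [22]. In the following example neither difficulty occurs, and the conditions still exclude no leader's control in a ball.

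**Theorem 3.1** *There is a problem* (BL) *with $m=1$, bilinear $F$, linear $f$ and convex piecewise affine $g$ such that, whenever $\|\beta\|_{L^1}<1$,*

(i) *$V(\beta)=0$, and $|f(x(1))-\Phi(\beta)|\le g(x(1))-V(\beta)$ for every trajectory $x$ of $P(\beta)$;*

(ii) *$\Phi(\beta)=\phi(\int_0^1\beta\,ds)$ for a strictly increasing Lipschitz function $\phi$ on $(-1,1)$, so that $\beta$ is not a local minimizer of $\Phi$;*

(iii) *$0\in\partial_G\Phi(\beta)$, and some $x\in\Sigma_\beta$ satisfies* (2) *with $\lambda=1/3$.*

**Remark 3.1.** By (i), all optimal responses give the leader the same cost, and the penalty $g-V$ is exact with constant one. The first assertion of (iii) shows that the loss of information does not come from the derivation of (2). It is already present in Fermat's rule for $\Phi$.

## 4 Preliminaries and technical results

### 4.1 Saturated functions

Let $V$ be locally Lipschitz on $L^1$. We need two facts about $\partial_G$. First, $\partial_GV\subset\partial V$. Second, if $\beta_j\to\beta$ and $q_j\to q$ in norm, and $\beta_j$ is a local minimizer of $V-\langle q_j,\cdot\rangle$, then $q\in\partial_GV(\beta)$. Both follow from the sequential formula of Borwein and Ioffe [4], quoted in [23, Theorem 4.1], by taking affine test functions.

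**Definition 4.1** A function $v$ on an open set $\Omega\subset R^m$ is *saturated* if it is Lipschitz of rank one for $|\cdot|_1$ and, for each $q\in(-1,1)^m$, the local minimizers of $v-\langle q,\cdot\rangle$ are dense in $\Omega$.

A sum $\sum_iv_i(b_i)$ of saturated functions of separate variables is saturated. So is the minimum of finitely many saturated functions, because every nonempty open set has a nonempty open subset on which the minimum coincides with one of them.

**Lemma 4.1** *Let $v$ be Lipschitz on $\Omega$, and let $V(\beta)=v(\int_0^1\beta\,ds)$ whenever the integral lies in $\Omega$. Suppose that $q_j\to q$ in $R^m$ and that each $v-\langle q_j,\cdot\rangle$ has a dense set of local minimizers. Then $q\in\partial_GV(\beta)$ for all such $\beta$. If $v$ is saturated, then $\partial_GV(\beta)=\partial V(\beta)=[-1,1]^m$.*

**Proof.** Choose local minimizers $b_j$ of $v-\langle q_j,\cdot\rangle$ converging to $\int\beta$. Then $\beta_j=\beta+b_j-\int\beta$ is a local minimizer of $V-\langle q_j,\cdot\rangle$, and $\beta_j\to\beta$. This proves the first assertion.

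If $v$ is saturated, it follows that $[-1,1]^m\subset\partial_GV(\beta)$. Conversely, any $q\in\partial V(\beta)$ satisfies $\langle q,h\rangle\le|\int h|_1$ for all $h\in L^1$. Hence $q$ is constant and lies in the cube. ∎

### 4.2 A singular curve

If $\rho_0+\rho_1=1$, the two contractions map $[0,1]$ onto adjacent intervals. Then $\Gamma_\rho$ is continuous, onto $[0,1]$, and nondecreasing in the lexicographic order. It identifies only pairs of the form $\omega0111\ldots$ and $\omega1000\ldots$, where $\omega$ is a finite word. The sequences beginning with a given word of $i$ zeros and $j$ ones are mapped onto an interval of length $\rho_0^i\rho_1^j$.

Put $\Gamma_1=\Gamma_{(1/2,1/2)}$ and $\Gamma_2=\Gamma_{(1/3,2/3)}$. The pair $(\Gamma_1,\Gamma_2)$ traces the graph of an increasing homeomorphism of $[0,1]$, which is Salem's function. Given $A,B>0$, we may therefore define $\psi$ on $[0,A+B]$ by

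$$\psi\big(A\Gamma_1(\sigma)+B\Gamma_2(\sigma)\big)=A\Gamma_1(\sigma)-B\Gamma_2(\sigma).$$

**Lemma 4.2** *Both $\psi$ and $-\psi$ are saturated on $(0,A+B)$. For $\tau\in[0,A+B]$ we have $\tau-2B\le\psi(\tau)\le\tau$ and*

$$\psi(\tau)=\min_\sigma\max\{\tau-2B\Gamma_2(\sigma),\ 2A\Gamma_1(\sigma)-\tau\}.\tag{3}$$

**Proof.** The bounds are immediate. In (3) the first term is nonincreasing in $\sigma$ and the second is nondecreasing. Both equal $\psi(\tau)$ when $\tau=A\Gamma_1(\sigma)+B\Gamma_2(\sigma)$. This proves (3).

Since $\Gamma_1$ and $\Gamma_2$ increase together, $\psi$ has Lipschitz rank one. Every interval contains the interval corresponding to some finite word. Appending a zero to the word multiplies the ratio of the increments of $\Gamma_2$ and $\Gamma_1$ by $2/3$, and appending a one multiplies it by $4/3$. Hence on every interval $\psi$ has difference quotients arbitrarily close to $1$ and to $-1$.

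Let $|q|<1$ and $\zeta(\tau)=\pm\psi(\tau)-q\tau$. Every interval then contains points $\tau_1<\tau_2<\tau_3<\tau_4$ with $\zeta(\tau_1)>\zeta(\tau_2)$ and $\zeta(\tau_3)<\zeta(\tau_4)$. The minimum of $\zeta$ on $[\tau_1,\tau_4]$ is attained in the interior. ∎

### 4.3 A discounted polynomial problem

Fix $\rho^1,\dots,\rho^l$, and choose $a>0$ so that $e^{a\pi}\rho^j_i\le1$ for all $i,j$. In §§4.3-4.5 time is $t\in[0,\infty)$, a prime denotes $d/dt$, and $I_k=[k\pi,(k+1)\pi)$. To a sequence $\sigma$ we associate the step function $\chi$ equal to $\sigma_k$ on $I_k$. We omit the index $j$ when a single pair $\rho=\rho^j$ is considered.

Let $\alpha_i>0$ be defined by $\alpha_i\int_0^\pi\sin^{12}t\,dt=-\log\rho_i$. For $w=(C,S,\mu)\in R^3$, $\nu\in R^3$ and $i\in\{0,1\}$, put

$$Y_i(w)=\big(-S,\ C,\ (a-\alpha_iS^{12})\mu\big),\qquad L_i(w)=i\,\alpha_iS^{12}\mu,$$

$$h_i(w,\nu)=L_i(w)+\langle\nu,Y_i(w)\rangle.$$

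The solution of $w'=Y_\chi(w)$ with initial value $w^\circ=(1,0,1)$ is $w_*(t)=(\cos t,\sin t,U(t,0))$, where

$$U(t,t_0)=\exp\int_{t_0}^t\big(a-\alpha_{\chi(\tau)}\sin^{12}\tau\big)\,d\tau.$$

A complete interval $I_k$ contributes the factor $e^{a\pi}\rho_{\sigma_k}\le1$. Therefore

$$0<U(t,t_0)\le e^{2a\pi}\qquad(t\ge t_0).\tag{4}$$

The function $e^{-at}U(t,0)$ equals $\rho_{\sigma_0}\cdots\rho_{\sigma_{k-1}}$ at $t=k\pi$. On an interval with $\sigma_k=1$ its derivative is $-e^{-at}L_1(w_*)$. Since $L_0=0$, we obtain

$$\int_0^\infty e^{-at}L_\chi(w_*)\,dt=\Gamma_\rho(\sigma).\tag{5}$$

We now replace the switch $\chi$ by a polynomial in a new real variable $\xi$. Put

$$\eta=S^2-\xi,\qquad Q_1=S^4\xi^2(\xi+3\eta),\qquad Q_0=S^4\eta^2(\eta+3\xi),$$

so that $Q_0+Q_1=S^{10}$. Each of the pairs $G_i=Y_i$, $h_i$, $\nabla_wh_i$ has the form $G_i=G+S^{10}\tilde G_i$. Here $G$ collects the terms not containing $\alpha_i$, and $\tilde G_i$ is a polynomial. Define the polynomial

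$$\widehat G=G+Q_0\tilde G_0+Q_1\tilde G_1.$$

Then

$$\widehat G-G_\chi=(Q_1-\chi S^{10})(\tilde G_1-\tilde G_0).\tag{6}$$

A *path* is a $C^1$ map $W=(C,S,\xi,\mu^1,\nu^1,\dots,\mu^l,\nu^l)$ from $[0,\infty)$ to $R^{3+4l}$ such that $W$ and $W'$ are bounded. No differential equation is imposed on it. With $w^j=(C,S,\mu^j)$, its state and adjoint residuals are

$$\Delta^j=(w^j)'-\widehat{Y^j},\qquad\Theta^j=(\nu^j)'-a\nu^j+\widehat{\nabla_wh^j}.$$

We define a penalty and $l$ outputs by

$$\mathcal P(W)=\sum_j|w^j(0)-w^\circ|^2+\int_0^\infty e^{-at}\Big[(\xi\eta)^2+\sum_j\big(|\Delta^j|^2+|\Theta^j|^2\big)\Big]dt,$$

$$\mathcal Z_j(W)=\int_0^\infty e^{-at}\big[\widehat{h^j}-\langle\nu^j,(w^j)'\rangle\big]dt-\langle\nu^j(0),w^j(0)-w^\circ\rangle.$$

All the integrands are $e^{-at}$ times polynomials in $(W,W')$.

### 4.4 An error estimate for arbitrary paths

In this subsection $W$ is a path with $|W|+|W'|\le N$. The letter $c$ denotes positive constants that depend only on $N$, $a$ and the $\rho^j$. Put $\gamma(t)=|S(t)-\sin t|$.

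**Lemma 4.3** *There is a sequence $\sigma$ such that $\delta=|Q_1-\chi S^{10}|$ satisfies*

$$\int_{I_k}\delta\,dt\le c\int_{I_k}\big[(\xi\eta)^2+\gamma^2\big]dt\qquad\text{for all }k.$$

**Proof.** Put $D=\xi-S^2/2$, so that $\xi\eta=S^4/4-D^2$. Let $\tilde\chi=1$ where $D\ge0$, and $\tilde\chi=0$ elsewhere.

If $D<0$, then $|\xi|\le\eta$ and $S^2\le2\eta$, so $|Q_1|\le8S^2(\xi\eta)^2$. If $D\ge0$, the same bound holds for $Q_0=S^{10}-Q_1$, by symmetry. Thus

$$|Q_1-\tilde\chi S^{10}|\le c(\xi\eta)^2.$$

Let $\sigma_k$ be the value of $\tilde\chi$ at the midpoint of $I_k$. It remains to bound the integral of $S^{10}$ over $B_k=\{t\in I_k:\tilde\chi(t)\ne\sigma_k\}$, which we may assume is nonempty.

Let $d(t)$ be the distance from $t$ to the ends of $I_k$. Between any point of $B_k$ and the midpoint, $D$ has a zero. Choose a zero $t_0$ of $D$ in the closure of $I_k$ at which $d$ is largest, and put $d_0=d(t_0)$. Then $d\le d_0$ on $B_k$, so $|S|\le d_0+\gamma$ there. Since $\gamma$ is bounded,

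$$\int_{B_k}S^{10}dt\le c\,d_0^{10}+c\int_{I_k}\gamma^2dt.\tag{7}$$

The function $D$ has a Lipschitz rank $\Lambda\ge1$ depending only on $N$. The interval $|t-t_0|\le d_0^2/(256\Lambda)$ lies in the closure of $I_k$. On it, $|\sin t|\ge d_0/4$ and $|D|\le d_0^2/256$. At each of its points either $\gamma\ge d_0/8$, or else $|S|\ge d_0/8$ and then

$$\xi\eta\ge(2^{-14}-2^{-16})d_0^4.$$

In both cases $d_0^8\le c[(\xi\eta)^2+\gamma^2]$. Integration over this interval gives

$$d_0^{10}\le c\int_{I_k}\big[(\xi\eta)^2+\gamma^2\big]dt.$$

Together with (7), this proves the lemma. ∎

**Lemma 4.4** *For the sequence $\sigma$ of Lemma 4.3 and every $j$,*

$$|\mathcal Z_j(W)-\Gamma_{\rho^j}(\sigma)|\le c\,\mathcal P(W).$$

**Proof.** Let $\|\cdot\|$ be the norm of $L^2(e^{-at}dt)$. Young's inequality for convolution with $e^{-at/2}$ gives

$$\Big\|\int_0^t|\zeta|\Big\|\le\frac2a\|\zeta\|\qquad\text{for any function }\zeta.\tag{8}$$

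Fix $j$ and put $z=w_*-w$. We first show that $\|z\|^2\le c\mathcal P$.

The first two components of $\widehat Y$ are $(-S,C)$, and they generate a rotation. Hence

$$|(z_1,z_2)(t)|\le|z(0)|+\int_0^t|\Delta|,$$

and (8) gives $\|(z_1,z_2)\|^2\le c\mathcal P$. In particular $\|\gamma\|^2\le c\mathcal P$.

On each $I_k$ the weight $e^{-at}$ varies by a factor at most $e^{a\pi}$. So Lemma 4.3 and the boundedness of $\delta$ yield

$$\int_0^\infty e^{-at}\delta\,dt\le c\mathcal P,\qquad\|\delta\|^2\le c\mathcal P.\tag{9}$$

By (6), the third component of $z$ satisfies

$$\big|z_3'-(a-\alpha_\chi\sin^{12}t)z_3\big|\le c(\gamma+\delta+|\Delta|).$$

Variation of constants, with (4), (8) and (9), gives $\|z_3\|^2\le c\mathcal P$. Thus $\|z\|^2\le c\mathcal P$.

Since $w_*'=Y_\chi(w_*)$, formula (5) may be written, with the function $\nu$ of the given path, as

$$\Gamma_\rho(\sigma)=\int_0^\infty e^{-at}\big[h_\chi(w_*,\nu)-\langle\nu,w_*'\rangle\big]dt.$$

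Subtract $\mathcal Z$ and integrate the term $\langle\nu,z'\rangle$ by parts. The boundary terms at $t=0$ cancel because $z(0)=w^\circ-w(0)$. We obtain

$$\Gamma_\rho(\sigma)-\mathcal Z=\int_0^\infty e^{-at}(J_1+J_2+J_3)\,dt,$$

where

$$\begin{aligned}J_1&=h_\chi(w_*,\nu)-h_\chi(w,\nu)-\langle\nabla_wh_\chi(w,\nu),z\rangle,\\ J_2&=h_\chi(w,\nu)-\widehat h,\\ J_3&=\langle\nu'-a\nu+\nabla_wh_\chi(w,\nu),z\rangle.\end{aligned}$$

Taylor's formula gives $|J_1|\le c|z|^2$. By (6), $|J_2|\le c\delta$ and $|J_3|\le(|\Theta|+c\delta)|z|$. The result follows from (9) and the bounds $\|z\|^2\le c\mathcal P$ and $\|\Theta\|^2\le\mathcal P$. ∎

### 4.5 Paths with zero penalty

**Lemma 4.5** *There is $N_0$ such that, for every $\sigma$, some path $W$ satisfies $\mathcal P(W)=0$ and $\mathcal Z_j(W)=\Gamma_{\rho^j}(\sigma)$ for all $j$, has a Lipschitz derivative, and obeys $|W|,|W'|,|W''|\le N_0$ a.e.*

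**Proof.** Take $w^j=w^j_*$ and $\xi=\chi\sin^2t$. Then $\xi\eta=0$ and $Q_1=\chi S^{10}$. By (6), $\widehat G=G_\chi$, and so $\Delta^j=0$.

Let $\Psi(\tau,t)$ be the transition matrix of $z'=DY_\chi(w_*)z$. This system is triangular, with a rotation in the first two components and the multiplier $U$ in the third. By (4), $|\Psi(\tau,t)|\le c_0(1+\tau-t)$ for $\tau\ge t$, with $c_0$ independent of $\sigma$. Hence

$$\nu(t)=\int_t^\infty e^{-a(\tau-t)}\Psi(\tau,t)^T\nabla L_{\chi(\tau)}(w_*(\tau))\,d\tau$$

is bounded uniformly in $\sigma$. It solves $\nu'=a\nu-\nabla_wh_\chi(w_*,\nu)$, that is, $\Theta=0$. Thus $\mathcal P=0$, and (5) gives the values of the $\mathcal Z_j$.

In the equations for $\mu$ and $\nu$, and in $\xi'$, the switch $\chi$ always occurs multiplied by a positive power of $\sin t$. Such products are Lipschitz uniformly in $\sigma$. This gives the bounds on $W'$ and $W''$. ∎

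## 5 Proof of the main results

**Proof of Theorem 2.3.**

*Step 1. Passage to a finite interval.* Let $d$ bound the degrees of the polynomials in the integrands of $\mathcal P$ and the $\mathcal Z_j$. Put $\kappa=(2d+1)/a$, and set

$$s=e^{-t/\kappa},\qquad X(s)=s^2W(t).$$

Then

$$W=\frac X{s^2},\qquad W'=\frac{2X-s\dot X}{\kappa s^2},\qquad\ddot X=2W-3\kappa W'+\kappa^2W''.\tag{10}$$

With $N_1=N_0(2+3\kappa+\kappa^2)$, consider the double integrator

$$\ddot X=N_1u,\qquad|u_i|\le1,\qquad X(0)=\dot X(0)=0.\tag{11}$$

By (10), every path of Lemma 4.5 gives a solution of (11). Conversely, a solution of (11) satisfies $|X_i|\le N_1s^2/2$ and $|\dot X_i|\le N_1s$. It therefore gives a path with $|W|+|W'|\le N$, for a fixed $N$. Let $c$ be the constant of Lemma 4.4 for this $N$, and put $Z_j=\mathcal Z_j$ and $P=c\mathcal P$. Lemmas 4.4 and 4.5 give (a) and (b) for the solutions of (11).

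*Step 2. The functionals are polynomial.* If $\Pi$ is a polynomial of degree at most $d$, then

$$\int_0^\infty e^{-at}\Pi(W,W')\,dt=\kappa\int_0^1s^{2d}\,\Pi\Big(\frac X{s^2},\frac{2X-s\dot X}{\kappa s^2}\Big)ds.$$

The last integrand is a polynomial in $(s,X,\dot X)$. The remaining terms of $P$ and the $Z_j$ are polynomials in $W(0)=X(1)$.

*Step 3. Bilinear form.* We use the standard lifting by monomials [6]. Let $y$ consist of the integrals in Step 2, taken up to time $s$, and of all nonconstant monomials in $(s,X,\dot X)$ up to a sufficiently large degree. Along (11), differentiation does not raise the degree of a monomial, and the result is affine in $u$. Thus

$$\dot y=\varphi_0(y)+\sum_iu_i\varphi_i(y),\qquad y(0)=0,$$

with affine maps $\varphi_i$. The quantities $Z_j$ and $P$ are linear forms of $y(1)$, constant terms being supplied by the monomial $s$.

By Filippov's selection lemma, each trajectory of the associated inclusion arises from a measurable control. By uniqueness, it is the lift of a solution of (11). ∎

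**Proof of Theorem 2.1.**

*Step 1. The system.* Take $m$ independent copies of the inclusion of Theorem 2.3 for the pair $(\Gamma_1,\Gamma_2)$ of §4.2. Denote the forms of the $i$th copy by $Z_{i1},Z_{i2},P_i$. Adjoin a state $b\in R^m$ with $\dot b=\beta$. This defines $F$ and $E$ independently of $R$, $\varepsilon$ and $v_0$.

Given $A,B>0$, put

$$g_i(y,\tau)=\max\{\tau-2B(Z_{i2}-P_i),\ 2A(Z_{i1}+P_i)-\tau\}.$$

By Theorem 2.3(a), each trajectory has a sequence $\sigma$ with $Z_{i1}+P_i\ge\Gamma_1(\sigma)$ and $Z_{i2}-P_i\le\Gamma_2(\sigma)$. By (b), both equalities are attained for every $\sigma$. So (3) yields

$$\min g_i(y(1),\tau)=\psi(\tau)\qquad(0\le\tau\le A+B),\tag{12}$$

the minimum being over all trajectories.

*Step 2. The cost.* Let $\Omega=(-R,R)^m$, $A=2R$ and $B=\varepsilon/(4m)$. Choose finitely many points $b^j\in\Omega$ such that every point of $\Omega$ is within $\varepsilon/4$ of one of them for $|\cdot|_1$. Define

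$$g(y,b)=\min_j\Big\{v_0(b^j)+\sum_ig_i\big(y,|b_i-b_i^j|\big)\Big\}.$$

This function is continuous and piecewise affine. The copies are independent, so (12) gives $V(\beta)=v(\int\beta)$ whenever $\int\beta\in\Omega$, where

$$v(b)=\min_j\Big\{v_0(b^j)+\sum_i\psi\big(|b_i-b_i^j|\big)\Big\}.$$

If $\psi$ is replaced by the identity, this expression lies between $v_0$ and $v_0+\varepsilon/2$. By Lemma 4.2 the replacement changes it by at most $2mB=\varepsilon/2$. This proves (i).

*Step 3. Subgradients and multipliers.* By Lemma 4.2, each function $b_i\mapsto\psi(|b_i-b_i^j|)$ is saturated on $(-R,R)$. Hence $v$ is saturated, and Lemma 4.1 gives $\partial_GV(\beta)=\partial V(\beta)=[-1,1]^m$.

For any multiplier $p$, the component $E^Tp$ is constant, because $H$ does not depend on $b$. It lies in $[-1,1]^m$, because $g$ has Lipschitz rank one in each $b_i$. Thus $M(\beta)\subset[-1,1]^m$. The reverse inclusion follows from (1).

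Finally, let $m=1$. Take $A=B=R$ and $g(y,b)=g_1(y,b+R)$, which is the maximum of two affine functions. Then $V(\beta)=\psi(R+\int\beta)$ on the ball, and the same argument proves (ii). ∎

**Proof of Theorem 2.2.** We use a Cantor set in the manner of Whitney [21]. Take three independent copies of the inclusion of Theorem 2.3 for $\rho^1=(2/5,2/5)$ and $\rho^2=(1/8,1/8)$, and adjoin $\dot b=\beta\in R^3$. Here $|\cdot|$ is the Euclidean norm.

For a triple of sequences $(\sigma^1,\sigma^2,\sigma^3)$, put

$$z=\big(\Gamma_{\rho^1}(\sigma^i)\big)_{i=1}^3,$$

$$\theta=\frac17\sum_{i=1}^32^{i-1}\Gamma_{\rho^2}(\sigma^i)=\sum_{k\ge0}(\sigma_k^1+2\sigma_k^2+4\sigma_k^3)\,8^{-k-1}.$$

The points $z$ form a compact set $K\subset[0,1]^3$, and $\theta$ takes every value in $[0,1]$. If two triples first differ at the index $k$, then

$$|z-\bar z|\ge\tfrac15(2/5)^k,\qquad|\theta-\bar\theta|\le8^{-k}.$$

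Since $1/8<(2/5)^2$, the number $\theta$ is a function of $z$, and

$$|\theta(z)-\theta(\bar z)|\le25|z-\bar z|^2\qquad(z,\bar z\in K).\tag{13}$$

Let $Z=(Z_{11},Z_{21},Z_{31})$ and $P=P_1+P_2+P_3$. Define the convex quadratic polynomial

$$g=\frac17\sum_i2^{i-1}Z_{i2}+50|b-Z|^2+401P.$$

For each trajectory there is $z\in K$ such that $|Z-z|\le P$ and the first term of $g$ is at least $\theta(z)-P$. If $|b|\le2$, then $|b-z|\le4$, so $|b-Z|^2\ge|b-z|^2-8P$. Therefore $g\ge\theta(z)+50|b-z|^2$. Equality holds for the trajectories in Theorem 2.3(b). Thus, for $b=\int\beta$ with $|b|\le2$,

$$V(\beta)=\min_{z\in K}\{\theta(z)+50|b-z|^2\}.$$

Fix $\bar z\in K$. The choice $z=\bar z$ gives an upper bound for $V(\beta)$. A lower bound follows from (13) and the inequality $|z-\bar z|^2\le2|b-z|^2+2|b-\bar z|^2$. Together they give

$$|V(\beta)-\theta(\bar z)|\le50|b-\bar z|^2\le50\|\beta-\bar z\|_{L^1}^2$$

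for $\beta$ near $\bar z$. Hence $V(\bar z)=\theta(\bar z)$ and $V'(\bar z)=0$. ∎

**Proof of Theorem 3.1.** Use the system of Theorem 2.1 with $m=1$, and write $Z_1,Z_2,P$ for its forms. Put

$$f=Z_2,\qquad g=|Z_1+Z_2-1-b|+3P.$$

Let $\psi$ correspond to $A=B=1$. For $|b|<1$ define

$$\phi(b)=\tfrac12\big(1+b-\psi(1+b)\big).$$

This is the value of $\Gamma_2$ at which $\Gamma_1+\Gamma_2=1+b$. So $\phi$ is strictly increasing and Lipschitz.

Let $b=\int\beta$. Given a trajectory, choose $\sigma$ by Theorem 2.3(a). Since $\Gamma_1$ and $\Gamma_2$ increase together,

$$|f-\phi(b)|\le P+|\Gamma_2(\sigma)-\phi(b)|\le P+|\Gamma_1(\sigma)+\Gamma_2(\sigma)-1-b|\le g.$$

By Theorem 2.3(b), some trajectory has $g=0$. Hence $V(\beta)=0$ and $\Phi(\beta)=\phi(b)$, which proves (i) and (ii).

Since $-\psi$ is saturated, $\phi(b)-qb$ has a dense set of local minimizers for each $q\in(0,1)$. Lemma 4.1 gives $0\in\partial_G\Phi(\beta)$, and likewise $0\in\partial_G(\Phi/3)(\beta)$.

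By (i), the problem with cost $(f+2g)/3$ has value $\Phi/3$ and solution set $\Sigma_\beta$. Applying (1) to it gives $x\in\Sigma_\beta$ and an arc $p$ satisfying the Hamiltonian inclusion, with

$$E^Tp=0,\qquad-p(1)\in\tfrac13\nabla f+\tfrac23\partial g(x(1)).$$

The variable $\beta$ enters $H$ only through the smooth term $\langle p,E\beta\rangle$, and $\partial V(\beta)=\{0\}$. So (2) holds with $\lambda=1/3$ and $r=0$. ∎

## 6 Appendix

**Proof of Proposition 2.1.** With the weak star topology, the controls form a compact metrizable space. For a control $u$, the terminal state is $z_u+T_u\beta$, where $T_u\beta$ is the integral of $E\beta$ against the transition matrix of the linear equation determined by $u$. Weak star convergence of controls implies uniform convergence of transition matrices. Hence $u\mapsto(z_u,T_u)$ is norm continuous.

It follows that $V$ is locally Lipschitz. It also follows that the set of optimal controls is nonempty, compact and upper semicontinuous in $\beta$. By Fort's theorem [10], an upper semicontinuous compact valued map into a metric space is also lower semicontinuous at the points of a residual set.

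Let $\beta$ be such a point, and let $u$ be optimal with trajectory $x$. Take $h\in L^1$, $\beta_j\to\beta$ and $t_j\downarrow0$. There are controls $u_j\to u$ that are optimal for $\beta_j$. Their terminal states $x_j$ converge to $x(1)$, and

$$V(\beta_j+t_jh)-V(\beta_j)\le g(x_j+t_jT_{u_j}h)-g(x_j).$$

Dividing by $t_j$ and passing to the limit gives $V^\circ(\beta;h)\le g^\circ(x(1);T_uh)$ for Clarke's directional derivatives. The two sides are the support functions of the weak star compact convex sets $\partial V(\beta)$ and $T_u^*\partial g(x(1))$. The inclusion follows. ∎
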